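\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]
\newcommand{\real}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Ric}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ima}{im}

\title{The Generalized Riccati Difference Equation:\\ A Sharp Length Bound and Gain Compression\\ for Increasing Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we bound the transient of the generalized Riccati difference equation in terms of its order $n$ alone. The Popov matrix is any positive semidefinite matrix, and the solution starts from zero or, more generally, is positive semidefinite and increasing. No regularity, stabilizability or detectability is assumed. We prove that the principal angles between the successive matrices $R+B^\top X_tB$ add up to at most $\pi n$, and that this constant is the best possible for every $n$. We deduce that, for $M\ge4n$, one schedule of $M$ constant feedback gains solves the corresponding LQ problem to within a factor $\exp(12n^2/M)$, for all horizons and initial states at once. For schedules that serve all horizons, the order $n^2/M$ of the relative loss is optimal, up to an absolute constant, for each $n\ge2$ as $M\to\infty$.
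\end{abstract}

\section{Introduction}

We study the recursion
\begin{equation}\label{grde}
X_{t+1}=A^\top X_tA-(A^\top X_tB+S)(R+B^\top X_tB)^\dagger(S^\top+B^\top X_tA)+Q,\qquad t\ge0,
\end{equation}
in which $A\in\real^{n\times n}$, $B\in\real^{n\times m}$, $n,m\ge1$, the dagger is the Moore--Penrose pseudo-inverse, and
\begin{equation}\label{popov}
\Pi=\begin{bmatrix}Q&S\\S^\top&R\end{bmatrix}=\Pi^\top\ge0 .
\end{equation}
We call $\Sigma=(A,B,\Pi)$ a \emph{Popov triple} of order $n$, and (\ref{grde}) the \emph{generalized Riccati difference equation} GRDE($\Sigma$). For $X_0\ge0$, the matrix $X_t$ gives the optimal cost of the $t$-step LQ problem with terminal weight $X_0$ \cite{RS}. Dually, it is the error covariance of a Kalman predictor with possibly singular noise. We consider the solutions with
\begin{equation}\label{incr}
0\le X_0\le X_1,
\end{equation}
which we call \emph{increasing}. The basic case is $X_0=0$, that is, LQ control without terminal penalty, or filtering from a known initial state.

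The starting point of this work is the order reduction of Ntogramatzidis and Ferrante \cite{NF} for the constrained algebraic equation CGDARE($\Sigma$) associated with (\ref{grde}). Each step of their procedure removes at least one state, so there are at most $n$ steps, whatever the data. The matrices that replace $R$ in successive steps turn out to be $R+B^\top X_tB$, $t=1,2,\dots$, with $X_0=0$. However, the procedure responds only to exact singularities, and an arbitrarily small perturbation of the data destroys them. This raises the question of whether the order also limits, in a quantitative way, how much the recursion can change when nothing is exactly singular.

The existing convergence theory does not answer this question. The nilpotent part of (\ref{grde}) settles in at most $n$ steps \cite{FN}. For the remaining part there are convergence theorems \cite{CGS} and exponential estimates \cite{DH}, which need structural hypotheses, and whose rates depend on the data. Such dependence is unavoidable: even a scalar recursion can remain almost at rest for an arbitrarily long time and then move (Example~\ref{ex1}). Bounds involving only the order are known for linear objects. Examples are the Tur\'an-type inequalities for exponential sums \cite{Er}, and the bounds on the $\ell^1$ norm of a stable impulse response by its Hankel singular values or by its order and $H^\infty$ norm \cite{BD,GCP}.

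We show that, although the time of the transient cannot be bounded, its length can. Put $R_t=R+B^\top X_tB$, and let $\Theta_t$ be the sum of the principal angles between $R_t$ and $R_{t+1}$. When $R_{t+1}$ is invertible, their squared cosines are the eigenvalues of $R_{t+1}^{-1}R_t$. Theorem~\ref{length} states that, under (\ref{popov}) and (\ref{incr}) alone,
\[
\sum_{t=0}^\infty\Theta_t\le\pi n ,
\]
and that the constant is sharp. A jump in the rank of $R_t$ is a right angle, while a small relative change $\eta$ is an angle of about $\sqrt\eta$. Thus it is the square roots of the small increments that have a bounded sum.

This bound bears on a classical design problem: replacing the optimal time-varying gain by a piecewise-constant one \cite{KFA}. Theorem~\ref{gains} shows that $\lceil12n^2/\eta\rceil$ pieces give a cost within a factor $e^\eta$ of the optimum, for $0<\eta\le1$, simultaneously for all horizons and initial states. This holds even when $X_t$ diverges. Theorem~\ref{lower} shows that, for this simultaneous guarantee, the order $n^2/\eta$ is necessary for each $n\ge2$ as $\eta\to0$. To our knowledge, no bound on the number of gains that is independent of both the data and the horizon was known.

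Several earlier ideas enter the proofs. The linearization of a Riccati equation around its stabilizing solution is classical, see e.g.\ \cite{CWW}. Our key estimate is a nonlinear counterpart of the inequality of \cite{GCP}, with the singular values replaced by their arctangents. The trace of an arctangent is familiar from determinant formulas for sine-Gordon solitons \cite{Po}, and Lemma~\ref{arctan} belongs to the circle of ideas on matrix phases \cite{WCKQ}. The proof of Lemma~\ref{frozen} is modelled on the Chandrasekhar recursions \cite{MSK}.

\section{Problem formulation and preliminaries}

For $P\ge0$ we write $|x|_P^2=x^\top Px$. The stage cost $g(x,u)$ is the quadratic form with matrix $\Pi$. For $X\ge0$ let
\[
R_X=R+B^\top XB,\qquad K_X=R_X^\dagger(S^\top+B^\top XA),
\]
and let $\Ric(X)$ be the right-hand side of (\ref{grde}) with $X$ in place of $X_t$. The form $g(x,u)+|Ax+Bu|_X^2$ is positive semidefinite. Hence $R_XK_X=S^\top+B^\top XA$, $\Ric(X)\ge0$, and
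\begin{equation}\label{square}
g(x,u)+|Ax+Bu|_X^2=|x|^2_{\Ric(X)}+|u+K_Xx|^2_{R_X}.
\end{equation}
In particular $\Ric$ is monotone. We abbreviate $R_t=R_{X_t}$ and $K_t=K_{X_t}$. Under (\ref{incr}) we have $X_t\le X_{t+1}$ and $R_t\le R_{t+1}$ for all $t$.

Let $0\le P\le P'$ be $m\times m$ matrices, and let $r=\rank P'$. The \emph{principal angles} $\pi/2\ge\theta_1\ge\dots\ge\theta_m\ge0$ between $P$ and $P'$ are defined by
\begin{equation}\label{minmax}
\sin^2\theta_j=\max_{\substack{\dim\mathcal U=j\\ \mathcal U\cap\ker P'=\{0\}}}\ \min_{0\ne u\in\mathcal U}\frac{u^\top(P'-P)u}{u^\top P'u}\qquad(j\le r),
\end{equation}
and by $\theta_j=0$ for $j>r$. Equivalently, $\cos^2\theta_1,\dots,\cos^2\theta_r$ are the eigenvalues of $P$ relative to $P'$ on $\ima P'$. We set
\[
\Theta(P,P')=\theta_1+\dots+\theta_m,\qquad \Theta_t=\Theta(R_t,R_{t+1}).
\]
The angles are invariant under a simultaneous congruence, and $P'-P\le(\sin^2\theta_1)P'$. Exactly $\rank P'-\rank P$ of them equal $\pi/2$. Moreover, $\Theta$ is lower semicontinuous, because a maximizing subspace in (\ref{minmax}) remains admissible for all nearby pairs.

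A \emph{schedule} is a sequence of gains $L_0,L_1,\ldots\in\real^{m\times n}$, where $u=-L_tx$ is applied when $t+1$ steps remain. It has \emph{at most $M$ pieces} if $L_{t+1}\ne L_t$ for at most $M-1$ values of $t$. Define $\Ric_L(X)$ by
\[
|x|^2_{\Ric_L(X)}=g(x,-Lx)+|(A-BL)x|_X^2 .
\]
The $t$-step cost of the schedule is $|x|^2_{J_t}$, where $J_0=X_0$ and $J_{t+1}=\Ric_{L_t}(J_t)$. Always $J_t\ge X_t$. Our two problems are to bound $\sum_t\Theta_t$, and to determine how small $\gamma$ can be in
\begin{equation}\label{ratio}
J_t\le\gamma X_t\qquad\text{for all }t\ge0
\end{equation}
when the number of pieces is limited.

\section{Mathematical preliminaries}

For a real symmetric matrix $T$, let $\tau(T)$ be the sum of the arctangents of its positive eigenvalues, so that $\tr\arctan T=\tau(T)-\tau(-T)$. By Cauchy interlacing, $\tau$ does not increase when $T$ is compressed to a subspace.

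\begin{lemma}\label{arctan}
Let $T=\left[\begin{smallmatrix}T_{11}&T_{12}\\T_{21}&T_{22}\end{smallmatrix}\right]$ be real symmetric. The Schur complement of $I+\ii T_{22}$ in $I+\ii T$ is $Y=Y_{\rm re}+\ii Y_{\rm im}$, where
\begin{equation}\label{Y}
Y_{\rm re}=I+T_{12}(I+T_{22}^2)^{-1}T_{21}>0,\qquad
Y_{\rm im}=T_{11}-T_{12}T_{22}(I+T_{22}^2)^{-1}T_{21}.
\end{equation}
Let $y_j$ be the eigenvalues of $Y_{\rm re}^{-1}Y_{\rm im}$, which are real. Then
\begin{description}
\item[(i)] $\tr\arctan T=\tr\arctan T_{22}+\sum_j\arctan y_j$;
\item[(ii)] $\tau(T)\ge\tau(T_{22})+\sum_{y_j>0}\arctan y_j$.
\end{description}
\end{lemma}

\begin{proof}
Formula (\ref{Y}) follows from $(I+\ii T_{22})^{-1}=(I-\ii T_{22})(I+T_{22}^2)^{-1}$. Taking arguments in
\[
\det(I+\ii T)=\det(I+\ii T_{22})\,\det Y_{\rm re}\,\prod_j(1+\ii y_j)
\]
gives {\bf (i)} modulo $2\pi$. Replace $T$ by $sT$, $0\le s\le1$. Both sides of {\bf (i)} are continuous in $s$ and vanish at $s=0$, so they are equal.

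For {\bf (ii)}, let the columns of $U$ be an orthonormal basis of the span of the eigenvectors of $Y_{\rm re}^{-1}Y_{\rm im}$ with positive eigenvalues. Put $T'=\diag(U,I)^\top T\diag(U,I)$. The Schur complement associated with $T'$ is $U^\top YU$, and its numbers $y_j$ are exactly the positive ones of $T$. Since $T'$ is a compression of $T$, and $T_{22}$ is a compression of $T'$, part {\bf (i)} for $T'$ yields
\begin{align*}
\tau(T)\ge\tau(T')&=\tr\arctan T'+\tau(-T')\\
&\ge\tr\arctan T_{22}+\sum_{y_j>0}\arctan y_j+\tau(-T_{22}),
\end{align*}
which is {\bf (ii)}.
\end{proof}

For $Z\ge0$ define $\Phi(Z)=\tr\arctan(Z^{1/2})$. In the next two lemmas, matrices of size $m+n$ are partitioned with a leading block of size $m$.

\begin{lemma}\label{border}
Let $P\ge P'\ge0$ be of size $m+n$, and put $C=[(I+P)^{-1}]_{11}$ and $C'=[(I+P')^{-1}]_{11}$. Then $0<C\le C'$ and
\[
\Theta(C,C')\le\Phi(P)-\Phi(P'_{22}).
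\]
\end{lemma}

\begin{proof}
The first claim holds because inversion reverses the order. Choose factorizations
\[
P-P'=[H_{11}\ H_{12}]^\top[H_{11}\ H_{12}],\qquad P'=[H_{21}\ H_{22}]^\top[H_{21}\ H_{22}],
\]
and let $H=(H_{jl})$, so that $H^\top H=P$ and $H_{22}^\top H_{22}=P'_{22}$. We apply Lemma~\ref{arctan} with
\[
T_{11}=\begin{bmatrix}0&H_{11}\\H_{11}^\top&0\end{bmatrix},\quad
T_{12}=\begin{bmatrix}0&H_{12}\\H_{21}^\top&0\end{bmatrix},\quad
T_{22}=\begin{bmatrix}0&H_{22}\\H_{22}^\top&0\end{bmatrix}.
\]
Up to a permutation of coordinates, $T$ is $\left[\begin{smallmatrix}0&H\\H^\top&0\end{smallmatrix}\right]$. Hence $\tau(T)=\Phi(P)$ and $\tau(T_{22})=\Phi(P'_{22})$. By (\ref{Y}),
\[
Y=\begin{bmatrix}Y_1&\ii\Gamma\\ \ii\Gamma^\top&Y_2\end{bmatrix},\qquad Y_2=I+H_{21}^\top(I+H_{22}H_{22}^\top)^{-1}H_{21},
\]
with real matrices $Y_1>0$ and $\Gamma$. The matrix $Y_2$ is the Schur complement of $I+P'_{22}$ in $I+P'$, so $Y_2=(C')^{-1}$.

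The block of $(I+\ii T)^{-1}$ indexed by the columns of $H$ is $(I+P)^{-1}$, and $Y^{-1}$ is the leading block of $(I+\ii T)^{-1}$. The part common to these two blocks is
\[
C=[Y^{-1}]_{22}=(Y_2+\Gamma^\top Y_1^{-1}\Gamma)^{-1}.
\]
The positive $y_j$ are the non-zero singular values of $Y_1^{-1/2}\Gamma Y_2^{-1/2}$. Their squares are therefore the non-zero eigenvalues of $(C')^{1/2}C^{-1}(C')^{1/2}-I$, namely the squared tangents of the non-zero principal angles between $C$ and $C'$. Lemma~\ref{arctan}{\bf (ii)} now gives the result.
\end{proof}

The last lemma solves (\ref{grde}) for triples in a normal form.

\begin{lemma}\label{normal}
Suppose that $V=[B\ \ A]$ satisfies $VV^\top=I_n$. Given $Z_0\ge0$, put
\[
Z_t=(A^\top)^tZ_0A^t,\qquad \Delta_t=I-(I+Z_t)^{-1},
\]
and consider the stage cost
\begin{equation}\label{gnormal}
g(x,u)=|u|^2+|x|^2_{\Delta_0}-|Ax+Bu|^2_{\Delta_0}.
\end{equation}
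Then $g\ge0$ if and only if $Z_1\le Z_0$. In this case the solution of (\ref{grde}) with $X_0=0$ is $X_t=\Delta_0-\Delta_t$, and
\begin{equation}\label{Rt}
R_t=[(I+V^\top Z_tV)^{-1}]_{11},\qquad \det R_t=\frac{\det(I+Z_{t+1})}{\det(I+Z_t)} .
\end{equation}
\end{lemma}

\begin{proof}
From $VV^\top=I$ we get $I-V^\top\Delta_tV=(I+V^\top Z_tV)^{-1}$. Thus, with $\xi=\left[\begin{smallmatrix}u\\x\end{smallmatrix}\right]$,
\[
g(x,u)+(V\xi)^\top(\Delta_0-\Delta_t)V\xi=\xi^\top(I+V^\top Z_tV)^{-1}\xi-|x|^2_{I-\Delta_0}.
\]
The Schur complement of the leading block of $(I+V^\top Z_tV)^{-1}$ is $(I+A^\top Z_tA)^{-1}=I-\Delta_{t+1}$. The minimum over $u$ of the displayed form is therefore $x^\top(\Delta_0-\Delta_{t+1})x$. For $t=0$ this shows that $g\ge0$ if and only if $\Delta_1\le\Delta_0$, that is, $Z_1\le Z_0$. Induction gives the formulas for $X_t$ and $R_t$. The formula for $\det R_t$ follows from the same Schur complement and from $\det(I+V^\top Z_tV)=\det(I+Z_t)$.
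\end{proof}

\section{Main results}

\subsection{The length of an increasing solution}

\begin{theorem}\label{length}
Let $\Sigma$ be a Popov triple of order $n$, and let $X_t$ solve GRDE($\Sigma$) with $0\le X_0\le X_1$. Then
\begin{equation}\label{main}
\sum_{t=0}^\infty\Theta(R+B^\top X_tB,\ R+B^\top X_{t+1}B)\le\pi n .
\end{equation}
For each $n$ the constant $\pi n$ is the best possible, even when $m=1$, $R>0$ and $X_0=0$.
\end{theorem}

\begin{proof}
We first reduce to $X_0=0$. By (\ref{square}) and (\ref{incr}), the stage cost $g(x,u)+|Ax+Bu|^2_{X_0}-|x|^2_{X_0}$ is positive semidefinite. Its solution from zero is $X_t-X_0$, with the same matrices $R_t$.

Next we reduce to $\Pi>0$ and $(A,B)$ reachable. If $\Pi$ is replaced by $\Pi+\varepsilon I$, the optimal $t$-step cost decreases to $X_t$ as $\varepsilon\downarrow0$, as one sees by testing it on an optimal input for $\varepsilon=0$. When $\Pi>0$, each $X_t$ is continuous in $(A,B)$, and reachable pairs are dense. Since $\Theta$ is lower semicontinuous, a bound on each partial sum of (\ref{main}) passes to both limits.

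For $\Pi>0$ and $(A,B)$ reachable, there is $X_+=\Ric(X_+)\ge0$ such that all eigenvalues of $A-BK_{X_+}$ lie in the open unit disc \cite{LR}. Take $R_{X_+}^{1/2}(u+K_{X_+}x)$ as the new input. Then choose state coordinates in which the reachability Gramian of the new, stable pair is the identity. These changes act on all the $R_t$ by one congruence, so they preserve $\Theta_t$. Keeping the same letters, we now have $AA^\top+BB^\top=I$. By (\ref{square}), the stage cost has the form (\ref{gnormal}) with $\Delta_0=X_+$.

We check that $\Delta_0<I$. Let $\mu$ be its largest eigenvalue and $\zeta$ a corresponding unit eigenvector. For $x=A^\top\zeta$ and $u=B^\top\zeta$ we have $Ax+Bu=\zeta$ and $|x|^2+|u|^2=1$. Since $\Pi>0$,
\[
0<g(x,u)\le|u|^2+\mu|x|^2-\mu=(1-\mu)|u|^2,
\]
so that $\mu<1$.

Lemma~\ref{normal} therefore applies with $Z_0=(I-\Delta_0)^{-1}-I$. It gives $Z_1\le Z_0$, and hence $Z_{t+1}\le Z_t$ for all $t$. We use Lemma~\ref{border} with $P=V^\top Z_tV$ and $P'=V^\top Z_{t+1}V$. Here $C=R_t$ and $C'=R_{t+1}$ by (\ref{Rt}), while $\Phi(P)=\Phi(Z_t)$ and $P'_{22}=Z_{t+2}$. Thus
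\begin{equation}\label{key}
\Theta_t\le\Phi(Z_t)-\Phi(Z_{t+2}).
\end{equation}
Summing over $t$ gives $\sum_t\Theta_t\le\Phi(Z_0)+\Phi(Z_1)<\pi n$, which proves (\ref{main}). Sharpness follows from Proposition~\ref{extremal} below.
\end{proof}

The extremal triples will also be needed later. Take distinct $\lambda_1,\dots,\lambda_k\in(0,1)$ and positive numbers $h,d_1,\dots,d_k$. Let $F=\diag(\lambda_j)$ and $b=\sqrt h\,(1,\dots,1)^\top$. The Gramian $W=\big(h/(1-\lambda_j\lambda_l)\big)_{j,l}$ is positive definite and satisfies $W=FWF+bb^\top$. Set
\begin{equation}\label{family}
A=W^{-1/2}FW^{1/2},\quad B=W^{-1/2}b,\quad G_t=W^{1/2}\diag(d_j\lambda_j^t)W^{1/2},\quad Z_0=G_0^2 .
\end{equation}

\begin{proposition}\label{extremal}
The data (\ref{family}) and the cost (\ref{gnormal}) define a single-input Popov triple of order $k$ with $R>0$. For $X_0=0$ we have $Z_t=G_t^2$, $\rank X_1=1$, and equality holds in (\ref{key}) for every $t$. In particular, $\sum_t\Theta_t\to\pi k$ when all $d_j\to\infty$.
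\end{proposition}

\begin{proof}
Direct multiplication gives $AA^\top+BB^\top=I$ and $G_tA=A^\top G_t=G_{t+1}$. Hence $Z_t=G_t^2$, and
\[
Z_0-Z_1=G_0(I-AA^\top)G_0=G_0BB^\top G_0
\]
is positive semidefinite of rank one. By Lemma~\ref{normal}, $g\ge0$, $R=R_0>0$, and $X_1=(I+Z_1)^{-1}-(I+Z_0)^{-1}$ has rank one.

Apply Lemma~\ref{arctan}{\bf (i)} to $T=V^\top G_tV$, for which $T^2=V^\top Z_tV$ and $T_{22}=G_{t+2}$. The Schur complement $Y$ is a scalar with positive real part, and
\[
\arg Y=\Phi(Z_t)-\Phi(Z_{t+2})\in[0,\pi/2).
\]
By (\ref{Rt}),
\[
\operatorname{Re}\frac1Y=[(I+T^2)^{-1}]_{11}=R_t,\qquad
|Y|^2=\frac{\det(I+Z_t)}{\det(I+Z_{t+2})}=\frac1{R_tR_{t+1}} .
\]
Therefore $\cos\arg Y=(R_t/R_{t+1})^{1/2}=\cos\Theta_t$, which is equality in (\ref{key}). Since $Z_t\to0$, the total length is $\Phi(G_0^2)+\Phi(G_1^2)$. This tends to $\pi k$ when all $d_j\to\infty$.
\end{proof}

Theorem~\ref{length} gives a rate of convergence that is independent of the data, once a bounded number of steps is set aside. For $M>2n$ define
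\[
\kappa(n,M)=\sec^{2M}\!\Big(\frac{\pi n}{M}\Big).
\]
For fixed $n$, $M(\kappa(n,M)-1)\to\pi^2n^2$ as $M\to\infty$. Since $x^{-2}\log\sec x$ is increasing on $(0,\pi/2)$, comparison with $x=\pi/4$ gives
\begin{equation}\label{kappa}
\kappa(n,M)\le2^{16n^2/M}\le e^{12n^2/M}\qquad(M\ge4n).
\end{equation}
We write $\det_+$ for the product of the non-zero eigenvalues.

\begin{corollary}
Under the hypotheses of Theorem~\ref{length}, let $M>2n$. There is a set $\mathcal E$ of fewer than $M$ indices such that $R_t\le R_{t+1}\le\sec^2(\pi n/M)\,R_t$ for all $t\notin\mathcal E$, and
\[
\prod_{t\notin\mathcal E}\frac{\det_+R_{t+1}}{\det_+R_t}\le\kappa(n,M).
\]
\end{corollary}

\begin{proof}
Let $\varepsilon=\pi n/M$ and $\mathcal E=\{t:\Theta_t>\varepsilon\}$. By (\ref{main}), $|\mathcal E|<M$. For $t\notin\mathcal E$ all angles are at most $\varepsilon<\pi/2$. This gives the first claim, so $R_t$ and $R_{t+1}$ have the same kernel, and the ratio of the determinants is $\prod_j\sec^2\theta_j$. By convexity, $\log\sec^2\theta\le(\theta/\varepsilon)\log\sec^2\varepsilon$ on $[0,\varepsilon]$. It remains to sum and use (\ref{main}).
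\end{proof}

When the reduction of \cite{NF} applies, only the reduced order matters after the first few steps.

\begin{corollary}
Let $X_0=0$, and suppose that $\nu$ reductions of the types given in \cite[Theorems 1 and 2]{NF} transform $\Sigma$ into a triple of order $k$. Then $\sum_{t\ge\nu}\Theta_t\le\pi k$.
\end{corollary}

\begin{proof}
Let $\bar A=A-BR^\dagger S^\top$ and $\bar Q=Q-SR^\dagger S^\top$. One reduction removes the subspace $\mathcal N=\ker\bar A$ or $\mathcal N=\bar A^{-1}B\ker R$. If $U$ is an orthonormal basis matrix of $\mathcal N^\perp$, the reduced triple $\Sigma'$ has dynamics $(U^\top\bar AU,U^\top B)$ and stage cost $|u|_R^2+|\bar AU\xi+Bu|^2_{\bar Q}$. Now
\[
x^\top(X_{t+1}-\bar Q)x=\min_u\big(|u|_R^2+|\bar Ax+Bu|^2_{X_t}\big)
\]
is non-negative and vanishes on $\mathcal N$. Hence $X_{t+1}=\bar Q+UX'_tU^\top$ with $X'_0=0$. Substitution in the same formula shows that $X'_t$ solves GRDE($\Sigma'$), and that its matrices $R'_t$ equal $R_{t+1}$. Repeat this $\nu$ times and apply Theorem~\ref{length}. (If $k=0$, then $R_t$ is constant for $t\ge\nu$.)
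\end{proof}

\subsection{Compression of the optimal gain}

The next lemma gives the control meaning of the angles: they bound the loss caused by not updating the gain.

\begin{lemma}\label{frozen}
Let (\ref{popov}) and (\ref{incr}) hold. Let $a\ge0$ and $N\ge1$ be integers, and suppose that $\alpha=\sum_{t=a}^{a+N-2}\Theta_t<\pi/2$. Then
\[
(\Ric_{K_a})^N(X_a)\le(\sec^2\alpha)\,X_{a+N}.
\]
\end{lemma}

\begin{proof}
Since $0\le X_a\le X_{a+1}$, we may assume $a=0$. Fix $x_0$, and let $u_s=-K_0x_s$ and $x_{s+1}=Ax_s+Bu_s$. We must bound
\[
J=\sum_{s=0}^{N-1}g(x_s,u_s)+|x_N|^2_{X_0},
\]
and we may assume $J>0$. For $0\le t\le N-1$ put $r(t,s)=\min(t,N-1-s)$ and
\[
w_{t,s}=u_s+K_{r(t,s)}x_s,\qquad \rho_t^2=\sum_{s=0}^{N-1}|w_{t,s}|^2_{R_{r(t,s)}},\qquad D_t=X_{t+1}-X_t .
\]
Apply (\ref{square}) at step $s$ with $X=X_{r(t,s)}$, and sum over $s$. This gives
\begin{equation}\label{energy}
J=\rho_t^2+|x_0|^2_{X_{t+1}}+\sum_{s=0}^{N-2-t}|x_{s+1}|^2_{D_t}.
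\end{equation}
We can thus write $\rho_t=\sqrt J\sin\beta_t$ with $\beta_t\in[0,\pi/2]$. Then $\beta_0=0$ and $|x_0|^2_{X_N}=J\cos^2\beta_{N-1}$. It suffices to prove that $\beta_{t+1}\le\beta_t+\Theta_t$ for $t\le N-2$.

The terms with $s\ge N-1-t$ are the same in $\rho_t^2$ and in $\rho_{t+1}^2$. For $s\le N-2-t$, the identities $R_jK_j=S^\top+B^\top X_jA$ give
\[
R_{t+1}w_{t+1,s}=R_tw_{t,s}+B^\top D_tx_{s+1}.
\]
Multiply by $w_{t+1,s}^\top$, sum, and add the common terms. Since $B^\top D_tB=R_{t+1}-R_t$, the Cauchy--Schwarz inequality and (\ref{energy}) yield
\[
\rho_{t+1}^2\le c\,\rho_t+d\,(J-\rho_t^2)^{1/2},
\]
where
\[
c^2=\sum_{s=0}^{N-1}|w_{t+1,s}|^2_{R_{r(t,s)}},\qquad d^2=\sum_{s=0}^{N-2-t}|w_{t+1,s}|^2_{R_{t+1}-R_t}.
\]
Here $c^2+d^2=\rho_{t+1}^2$ and $d\le\rho_{t+1}\sin\theta_1$, where $\theta_1$ is the largest angle between $R_t$ and $R_{t+1}$. If $\rho_{t+1}=0$ there is nothing to prove. Otherwise $(c,d)=\rho_{t+1}(\cos\psi,\sin\psi)$ with $0\le\psi\le\theta_1$, and we obtain $\sin\beta_{t+1}\le\sin(\beta_t+\psi)$. As $\beta_{t+1}\le\pi/2$, this implies $\beta_{t+1}\le\beta_t+\psi\le\beta_t+\Theta_t$.
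\end{proof}

\begin{theorem}\label{gains}
Let $\Sigma$ be a Popov triple of order $n$, let $0\le X_0\le X_1$, and let $M>2n$ be an integer. There is a schedule with at most $M$ pieces such that
\[
X_t\le J_t\le\kappa(n,M)\,X_t\qquad\text{for all }t\ge0 .
\]
In particular, for $0<\eta\le1$, at most $\lceil12n^2/\eta\rceil$ pieces are needed to obtain $J_t\le e^\eta X_t$ for all $t$.
\end{theorem}

\begin{proof}
Put $\varepsilon=\pi n/M$ and $a_1=0$. Given a finite $a_j$, let $a_{j+1}$ be the least integer $b>a_j$ with $\sum_{t=a_j}^{b-1}\Theta_t>\varepsilon$, or $\infty$ if there is none. Set $L_t=K_{a_j}$ for $a_j\le t<a_{j+1}$. Each finite interval carries a length greater than $\varepsilon$. By Theorem~\ref{length} there are fewer than $M$ of them, so the schedule has at most $M$ pieces.

We show by induction that $J_t\le(\sec\varepsilon)^{2j}X_t$ for $a_j<t\le a_{j+1}$. The map $\Ric_L$ is monotone, and $\Ric_L(cX)\le c\,\Ric_L(X)$ for $c\ge1$. Hence $J_{a_j}\le(\sec\varepsilon)^{2j-2}X_{a_j}$ implies
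\[
J_t\le(\sec\varepsilon)^{2j-2}\,(\Ric_{K_{a_j}})^{t-a_j}(X_{a_j})\le(\sec\varepsilon)^{2j}X_t .
\]
The second inequality is Lemma~\ref{frozen}, which applies because $\sum_{s=a_j}^{t-2}\Theta_s\le\varepsilon$. Since $j\le M$, the first claim follows. The second is a consequence of (\ref{kappa}).
\end{proof}

\begin{remark}
The schedule is obtained by running (\ref{grde}) and storing a new gain whenever the accumulated angle exceeds $\pi n/M$. The rule uses neither the horizon nor a solution of the algebraic equation, which need not exist.
\end{remark}

\begin{remark}
Consider $x_{t+1}=Ax_t+w_t$, $y_t=Cx_t+v_t$, with known initial state and zero-mean white noise $(w_t,v_t)$ of covariance $\Pi\ge0$. The predictor $\hat x_{t+1}=A\hat x_t+L_t^\top(y_t-C\hat x_t)$, $\hat x_0=x_0$, has error covariance $J_t$, computed for the triple $(A^\top,C^\top,\Pi)$. By Theorem~\ref{gains}, a predictor with $M>2n$ gains can stay within the factor $\kappa(n,M)$ of the Kalman covariance at all times and in all directions.
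\end{remark}

\subsection{A matching lower bound}

Let $\gamma(n,M)$ be the supremum, over all Popov triples of order $n$ with $X_0=0$, of the infimum of the numbers $\gamma\ge1$ for which some schedule with at most $M$ pieces satisfies (\ref{ratio}). The gains are arbitrary and need not be taken from the optimal sequence.

\begin{theorem}\label{lower}
For every $n\ge2$,
\[
\frac{(n-1)^2}{48}\le\liminf_{M\to\infty}M\big(\gamma(n,M)-1\big)\le\limsup_{M\to\infty}M\big(\gamma(n,M)-1\big)\le\pi^2n^2 .
\]
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{gains}. For the lower bound we construct a plant of order $k=n-1$ whose length is spread over many small angles. We then add a fast-growing reference signal, on which a constant gain can act effectively only once. Throughout, $k$ is fixed, $M\to\infty$ and $h=k/(36M)$. All $o(1)$ terms are uniform over schedules.

\emph{Step 1: the plant.} Fix distinct $\mu_1,\dots,\mu_k\in[1,2]$, and take $\lambda_j=e^{-\mu_jh}$ in (\ref{family}). As $h\to0$, $W$ tends to the positive definite Cauchy matrix $(1/(\mu_j+\mu_l))$. Hence $\chi^{-1}I\le W\le\chi I$ for small $h$, with $\chi\ge1$ independent of $h$. Fix $\omega>0$ with $\delta=\chi e^{-\omega/2}\le1/(8k)$, and take $d_j=e^{j\mu_j\omega}$.

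Let $\sigma_1(t)\ge\dots\ge\sigma_k(t)$ be the eigenvalues of $G_t$. They agree, to within a factor $\chi$, with the numbers $\exp(\mu_j(j\omega-ht))$ in decreasing order. Consequently, for each $t$, at most one of them lies in $(\delta,1/\delta)$. Since $e^{-2h}G_t\le G_{t+1}\le e^{-h}G_t$, we also have
\[
e^{-2h}\sigma_j(t)\le\sigma_j(t+1)\le e^{-h}\sigma_j(t).
\]
The difference $\arctan\sigma-\arctan(e^{-4h}\sigma)$ is always at most $2h$. For small $h$ it is at most $8h\delta$ when $\sigma\notin(\delta,1/\delta)$. Thus (\ref{key}) gives
\begin{equation}\label{flat}
\Theta_t\le2h+8kh\delta\le3h\qquad\text{for all }t.
\end{equation}
By (\ref{Rt}), $R_t=\prod_j(1+\sigma_j(t+1)^2)/(1+\sigma_j(t)^2)\in[e^{-4kh},1]$. Let $N=1+\lceil(k+1)\omega/h\rceil$, so that $N=O(M)$. Then $\sigma_j(0)\ge8$ and $\sigma_j(N-1)\le1/8$ for all $j$. It follows that
\[
R_0\le\Big(1-\tfrac{64}{65}(1-e^{-2h})\Big)^k,\qquad R_{N-1}\ge\Big(1-\tfrac{4h}{65}\Big)^k,
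\]
and therefore, for large $M$,
\begin{equation}\label{mass}
1-R_0/R_{N-1}>kh .
\end{equation}

\emph{Step 2: the tracking problem.} By Proposition~\ref{extremal} and (\ref{square}), the plant has stage cost $g(x,u)=R_0(u+K_0x)^2+(cx)^2$ for a row vector $c$. Add a scalar state $w$ with $w_{s+1}=\Lambda w_s$, and use the cost
\[
R_0(u+K_0x)^2+(cx-w)^2 .
\]
This is a Popov triple of order $n$. The symbols $X_t,R_t,K_t$ continue to refer to the plant.

Consider the horizon $N$, with $x_0=0$ and $w_s=\Lambda^{s-N+1}$. Define
\[
e_s=R_{N-1-s}^{1/2}(u_s+K_{N-1-s}x_s),\qquad 0\le s<N.
\]
The map $u\mapsto e$ is a triangular bijection of $\real^N$. By (\ref{square}),
\begin{equation}\label{tele}
\sum_{s<r}g(x_s,u_s)+|x_r|^2_{X_{N-r}}=\sum_{s<r}e_s^2\qquad(0\le r\le N).
\end{equation}
Define $p\in\real^N$ by $\sum_{s<N}w_s\,cx_s=p^\top e$. The tracking cost is then
\[
|e-p|^2+\sum_{s<N}w_s^2-|p|^2 .
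\]
So the excess over the optimal cost is $|e-p|^2$, and the optimal cost is at most $(1-\Lambda^{-2})^{-1}$.

As $\Lambda\to\infty$, $p$ tends to the vector $\bar p$ defined by $cx_{N-1}=\bar p^\top e$. To compute $\bar p$, consider only the inputs supported on the last $t+1$ steps. As a quadratic form in these inputs, $|e|^2$ has determinant $R_0R_1\cdots R_t$. The form $|e|^2-(cx_{N-1})^2$ is the $t$-step plant cost plus $R_0(u_{N-1}+K_0x_{N-1})^2$, so its determinant is $(R_0\cdots R_{t-1})R_0$. Taking the quotient,
\[
1-\sum_{s\ge N-1-t}\bar p_s^{\,2}=R_0/R_t .
\]
Hence $\bar p_{N-1}=0$ and $\bar p_{N-1-t}^{\,2}=(R_0/R_{t-1})\sin^2\Theta_{t-1}$ for $t\ge1$. By (\ref{flat}) and (\ref{mass}), $|\bar p_s|<3h$ for all $s$, and $|\bar p|^2>kh$. We fix $\Lambda\ge M$ so large that
\begin{equation}\label{p}
\max_s|p_s|\le3h,\qquad |p|^2\ge kh .
\end{equation}

\emph{Step 3: the plant feedback has little effect.} Suppose that a schedule $L_t=[L'_t\ \ \ell_t]$ with at most $M$ pieces satisfies (\ref{ratio}) for the tracking triple, with $\gamma=1+\eta$. We may assume $\eta\le k^2/M$, since otherwise the desired bound holds.

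For $v\in\real^N$, the input $u_s=-L'_{N-1-s}x_s+R_{N-1-s}^{-1/2}v_s$ produces $e=v+Ev$, where $E$ is strictly lower triangular. Suppose that $v_s=0$ for $s\ge r$. Then $\sum_{s\ge r}e_s^2$ is the excess cost of the schedule over $N-r$ steps from the state $(x_r,0)$. By (\ref{ratio}) and (\ref{tele}),
\[
\sum_{s\ge r}(Ev)_s^2\le\eta\,|x_r|^2_{X_{N-r}}\le\eta\,|e|^2\le\eta(1+\|E\|)^2|v|^2 .
\]
So every submatrix of $E$ with row indices $\ge r$ and column indices $<r$ has norm at most $\sqrt\eta\,(1+\|E\|)$. Repeated bisection of the index set writes $E$ as a sum of $\lceil\log_2N\rceil$ matrices, each made of such submatrices placed in disjoint rows and columns. Hence
\[
\|E\|\le\lceil\log_2N\rceil\sqrt\eta\,(1+\|E\|).
\]
Since $N=O(M)$ and $\eta\le k^2/M$, we conclude that $\|E\|=o(1)$.

\emph{Step 4: the feedforward is almost sparse.} On the trajectory of Step 2, the schedule applies $v_s=-R_{N-1-s}^{1/2}\,\ell_{N-1-s}w_s$. Split $\{0,\dots,N-1\}$ into maximal runs on which $L_{N-1-s}$ is constant, and let $\mathcal M$ consist of the last index of each run. Then $|\mathcal M|\le M$. Since $w_s$ grows by the factor $\Lambda$ at each step,
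\[
\sum_{s\notin\mathcal M}v_s^2\le\frac{e^{4kh}}{\Lambda^2-1}\,|v|^2=o(1)\,|v|^2 .
\]
By (\ref{p}), $\sum_{s\in\mathcal M}p_s^2\le9h^2M=kh/4\le|p|^2/4$. Together with Step 3, these estimates give $|p^\top e|\le(\tfrac12+o(1))\,|p|\,|e|$. Therefore
\[
|e-p|^2\ge\big(\tfrac34-o(1)\big)|p|^2\ge(1-o(1))\,\frac{k^2}{48M}.
\]
The optimal cost is at most $1+o(1)$, so $\eta\ge(1-o(1))k^2/(48M)$.
\end{proof}

\section{Numerical examples}

\begin{example}\label{ex1}
Let $A=2$, $B=R=1$, $S=0$, $Q=q>0$ and $X_0=0$. Then $X_t\le q(4^t-1)/3$, while $\lim_tX_t>3$. For small $q$, $R_t$ remains close to $1$ for about $\log_4(1/q)$ steps, and then rises above $4$. The time of the transient therefore has no bound in terms of $n$. The normal form of this triple is (\ref{family}) with $k=1$. As $q\to0$ we have $X_+\to3$, $\lambda_1\to1/2$ and $\Delta_0\to1$, so the length tends to $\pi$ by Proposition~\ref{extremal}.
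\end{example}

\begin{example}
The second numerical example of \cite{NF} has $R=0$, $S=0$ and
\[
A=\begin{bmatrix}4&0&0\\-3&0&0\\0&0&-3\end{bmatrix},\qquad
B=\begin{bmatrix}3&-5\\1&1\\0&0\end{bmatrix},\qquad Q=\diag(3,0,16).
\]
Its CGDARE has only the indefinite solution $\diag(3,0,-2)$. From $X_0=0$ we find, for $t\ge1$,
\[
X_t=\diag\big(3,\,0,\,2(9^t-1)\big),\qquad R_t=\begin{bmatrix}27&-45\\-45&75\end{bmatrix}.
\]
The solution diverges, but its length consists of one right angle, $\Theta_0=\pi/2$. By Lemma~\ref{frozen}, the two gains $K_0$ and $K_1$ form an exactly optimal schedule.
\end{example}

\begin{example}
The condition $X_0\le X_1$ cannot be dropped. Let $A=B=R=1$, $Q=S=0$ and $X_0=1$. Then $X_t=1/(t+1)$ and $\Theta(R_{t+1},R_t)=\arcsin(1/(t+2))$, which is not summable. Suppose that a schedule is eventually equal to $L$. Then eventually $J_{t+1}=L^2+(1-L)^2J_t$, so $J_t$ is bounded away from zero whether or not $L=0$. Hence no schedule with finitely many pieces satisfies (\ref{ratio}) for any $\gamma$.
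\end{example}

\section*{Concluding remarks}

For a positive semidefinite Popov matrix, the order of the Riccati equation limits the whole transient of an increasing solution: each state accounts for a length of at most $\pi$, and singular and regular steps are measured on the same scale. As a result, a number of gains that depends only on the order and the accuracy serves all horizons. The constant in Theorem~\ref{length} is exact. The exact constant in Theorem~\ref{lower} remains open, as does the question of whether fewer gains suffice when only one prescribed horizon matters.

\end{document}
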